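\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cred}{\operatorname{cr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\II}{\mathcal{I}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\MM}{\mathcal{M}}

\title{Sampling the Critical Hardcore Model Faster than Glauber Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

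\begin{document}
\maketitle

\begin{abstract}
At the uniqueness threshold $\lambda_c(\Delta)$, the Glauber dynamics for the hardcore model slows down: it needs $\Omega(n^{3/2})$ steps on some $n$-vertex graphs of maximum degree $\Delta$. We show that this cost is not inherent to the sampling problem. For every fixed $\Delta\ge3$ we give an algorithm that samples from the critical hardcore model on any graph of maximum degree $\Delta$ in expected time $O(n^{3/2-c})$, where $c=c(\Delta)>0$. The best published bound was $\tilde O(n^{2+1/(\Delta-2)})$. The algorithm flips clusters of disagreement between the current configuration and a virtual second copy on the universal cover. Its analysis rests on a sharp bound on spectral independence under random pinnings, which lowers the worst-case constant $2+4/(\Delta-2)$ of Chen and Jiang to $1+o(1)$ at every degree.
\end{abstract}

\section{Introduction}

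The \emph{hardcore model} on a graph $G$ with \emph{fugacity} $\lambda>0$ is the distribution $\mu_{G,\lambda}$ that gives each independent set $\sigma$ probability proportional to $\lambda^{|\sigma|}$. On graphs of maximum degree $\Delta\ge3$, its complexity changes at the tree-uniqueness threshold
\[
\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^{\Delta}}.
\]
Approximate counting and sampling take polynomial time below the threshold \cite{Wei06}. Above it they do not, unless $\mathsf{NP}=\mathsf{RP}$ \cite{Sly10,SS14}.

The standard sampler is the \emph{Glauber dynamics}, which repeatedly resamples the spin of one random vertex. It mixes in $O(n\log n)$ steps for fixed $\lambda<\lambda_c(\Delta)$ \cite{ALO20,CLV21,CE22}. At $\lambda=\lambda_c(\Delta)$, Chen, Chen, Yin and Zhang \cite{CCYZ25} proved polynomial mixing. Chen and Jiang \cite{CJ26} found the optimal $\ell_\infty$-spectral independence constant below the threshold and deduced the bound $\tilde O(n^{4+4/(\Delta-2)})$. Ju, Liu and Yin \cite{JLY26} improved this to $\tilde O(n^{2+1/(\Delta-2)})$. They also proved that the worst-case mixing time is $\Omega(n^{3/2})$ at every fixed degree \cite[Theorem 1.4]{JLY26}.

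No analysis of the Glauber dynamics can therefore go below $n^{3/2}$, and one may ask whether any algorithm can. For the ferromagnetic Ising model, Miao \cite{Mia26} recently gave a near-linear-time sampler at the threshold. That model has a spin-flip symmetry and classical cluster representations, and the hardcore model has neither. We show that the barrier can nevertheless be crossed.

\begin{theorem}\label{thm:main}
For every $\Delta\ge3$ there is $c=c(\Delta)>0$ such that the following holds for every constant $A$. There is a randomized algorithm that, given an $n$-vertex graph $G$ of maximum degree at most $\Delta$, runs in expected time
\[
O\left(n^{3/2-c}\right)
\]
and outputs an independent set whose law is within total variation distance $n^{-A}$ of $\mu_{G,\lambda_c(\Delta)}$.
\end{theorem}

Time is measured in arithmetic operations. Like \cite{CCYZ25,CJ26}, the proof uses the localization scheme of \cite{CFYZ21,CE22}, which pins a $\theta$-fraction of the occupied vertices and thereby lowers the fugacity. If the pinned model is $(\rho/\theta)$-spectrally independent, then going from $\theta=s$ to $\theta=t$ loses a factor $(t/s)^\rho$. We add two ingredients.

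First, the constant of \cite{CJ26} is optimal for the worst pinning, but a typical pinning does better, because the pinned vertices absorb influence. We compute this absorption exactly. It gives $\rho=1+o(1)$ with overwhelming probability, on every graph (Theorem~\ref{thm:SI}).

Second, we remove the loss at all scales $\theta\ge t=n^{-\gamma}$ by a cluster move guided by belief propagation (Theorem~\ref{thm:flip}). This saves a factor $1/t$, while computing the messages costs only a factor $t^{-1/2}$. The move needs a graph without short cycles. Short cycles also absorb influence, and this lets us remove them during the localization at essentially no cost.

\begin{remark}
The constant $c$ is small and we have not optimized it. Whether near-linear time is possible remains open.
\end{remark}

\begin{remark}
Our move is a hardcore analogue of Wolff's algorithm \cite{Wol89}, built from the two-copy swap of van den Berg \cite{vdB93}. Related flips appear in \cite{Eft22,BCF26}. The comparison of influences with non-backtracking walks follows \cite{SSSY17}, and such walks are used for the critical Ising model in \cite{BGJ26}. For annealing with weak Poincar\'e inequalities, see \cite{HMRW25}.
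\end{remark}

\section{Preliminaries}

Fix $\Delta=d+1\ge3$ and the input graph $G$, and assume that $n$ is large. Put
\[
\kappa=\frac{d-1}{2d}.
\]
The letter $C$ denotes constants depending only on $\Delta$, and $N[S]$ is the closed neighborhood of $S$.

An \emph{instance} is an induced subgraph $H$ of $G$ with fugacities $\lambda_v=e^{-\eta_v}\lambda_c(\Delta)$. We call $\eta_v\ge0$ the \emph{slack} of $v$. We write $\nu$ for the Gibbs distribution of an instance and $\rho_v=\nu(\sigma_v=1)$, so that $\lambda_v/C\le\rho_v\le\lambda_v$. The distribution on $G$ with uniform slack $s$ is $\mu_s$. Our target is $\mu_0$.

\subsection{Spectral independence}

The \emph{influence} of $v$ on $u$ is $\Psi(v,u)=\nu(\sigma_u=1\mid\sigma_v=1)-\nu(\sigma_u=1\mid\sigma_v=0)$ \cite{ALO20}. For weights $w_u\ge0$ and a function $f$ of the configuration, let
\[
\II_w(f)=\sum_u\frac{w_u}{\rho_u}\Cov_\nu(f,\sigma_u)^2 .
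\]
For any random variables $Z_u$, the sum $\sum_u\Cov(f,Z_u)^2$ is at most $\Var f$ times the top eigenvalue of their covariance matrix. Since $\Cov(\sigma_v,\sigma_u)=\rho_v(1-\rho_v)\Psi(v,u)$, this gives the following test.

\begin{fact}\label{fact:schur}
If a positive vector $\phi$ satisfies $\sum_u(1-\rho_v)|\Psi(v,u)|w_u\phi_u\le\Lambda\phi_v$ for all $v$, then $\II_w(f)\le\Lambda\Var_\nu f$ for all $f$.
\end{fact}

\begin{proposition}[{\cite[Theorem 1.10]{JLY26}}]\label{prop:JLY}
Every instance with uniform slack satisfies $\II_{\one}(f)\le C\sqrt n\,\Var_\nu f$.
\end{proposition}

\subsection{Localization}

Draw $\sigma$ from an instance and give each vertex $v$ an independent standard exponential variable $T_v$. For a vector $\theta\ge0$, reveal $S=\{v\in\sigma:T_v\le\theta_v\}$. Given $S$, the set $\sigma\setminus S$ follows the instance on $H-N[S]$ with slacks $\eta_v+\theta_v$, where vertices with $\theta_v=\infty$ are deleted. Denote this random posterior by $\nu_\theta$.

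When $\theta$ increases with velocity $w$, a vertex $v$ joins $S$ at rate $w_v\rho_v$, and the posterior mean of $f$ then jumps by $\Cov(f,\sigma_v)/\rho_v$. Hence, as in \cite{CE22},
\begin{equation}\label{eq:loc}
-\partial_w\,\E\Var_{\nu_\theta}f=\E\,\II_w(f),
\end{equation}
with $\II_w$ computed in $\nu_\theta$.

\subsection{Self-avoiding walk trees}

Fix an order of the vertices. Weitz's tree \cite{Wei06} of an instance at $v$ has root $(V(H),v)$. A node $x=(W,u)$ has \emph{label} $u$. Its children are $(W\setminus\{u,w_1,\dots,w_{i-1}\},w_i)$, where $w_1<w_2<\cdots$ are the neighbors of $u$ in $W$. The labels along a branch form a self-avoiding walk. Deleting vertices from $H$ deletes the subtrees at nodes with those labels. We write $y\succeq x$ if $y$ is $x$ or a descendant of $x$. A subtree is \emph{complete to depth $j$} if its first $j$ generations are those of the $d$-ary tree.

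Let $p_x$ be the marginal of $u$ in $H[W]$. Then $p_x/(1-p_x)=\lambda_x\prod_y(1-p_y)$, the product being over the children of $x$. For a non-root node $x$ and a child $y$, put $a(x,y)=\sqrt{p_xp_y}$, and extend $a$ multiplicatively to all $y\succeq x$. Differentiating the recursion \cite{CLV20} gives, for $u\ne v$,
\begin{equation}\label{eq:saw}
|\Psi(v,u)|\le\sum_{x_1}\ \sum_{x\succeq x_1\text{ labeled }u}\sqrt{p_{x_1}p_x}\;a(x_1,x).
\end{equation}
Here $x_1$ ranges over the children of the root. Each summand equals the product of the $p_y$ on the path from $x_1$ to $x$.

The next lemma refines the AM--GM estimate in \cite{CJ26}.

\begin{lemma}\label{lem:step}
For a non-root node $x$ with children $y$, let $\Sigma_x=\sum_yp_y$. Then
\[
d\sum_ya(x,y)^2\le e^{-2\kappa\eta_x}\,\Sigma_x\Big(\frac{d-\Sigma_x}{d-1}\Big)^{d-1}\le e^{-2\kappa\eta_x}.
\]
\end{lemma}

\begin{proof}
Let $o=p_x/(1-p_x)$. Weighted AM--GM applied to $1+o$ gives $dp_x\le((d-1)o)^{1-1/d}$. AM--GM applied to the recursion gives $(d-1)o\le e^{-\eta_x}((d-\Sigma_x)/(d-1))^d$. Together these prove the first inequality. The middle expression is maximized at $\Sigma_x=1$.
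\end{proof}

In particular $\sum_ya(x,y)\le e^{-\kappa\eta_x}$. So $a$ is the kernel of a killed walk down the tree, which we call the \emph{influence walk}. The walk dies only once, hence
\begin{equation}\label{eq:slack}
\sum_{y\succeq x}a(x,y)\min\{\eta_y,1\}\le C .
\end{equation}
Similarly, suppose that from every node of a set $X$ the walk dies within $j$ steps with probability at least $q$. Treating each residue of the depth modulo $j$ separately gives
\begin{equation}\label{eq:visits}
\sum_{y\in X,\ y\succeq x}a(x,y)\le j/q .
\end{equation}
Finally, for an antichain $X$ below $x$, Lemma~\ref{lem:step} and Cauchy--Schwarz give
\begin{equation}\label{eq:CS}
\sum_{y\in X}a(x,y)\le\Big(\sum_{y\in X}\ \prod_{z\in[x,y)}\frac{e^{-2\kappa\eta_z}}{d}\Big)^{1/2}.
\end{equation}

In the coordinates $\xi=\operatorname{artanh}\sqrt p$ the recursion reads $\sinh\xi_x=\sqrt{\lambda_x}\prod_y\operatorname{sech}\xi_y$, and $\partial\xi_x/\partial\xi_y=-a(x,y)$. A missing child corresponds to $\xi_y=0$. By Lemma~\ref{lem:step}, any two sets of inputs satisfy
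\begin{equation}\label{eq:contract}
(\xi_x-\xi'_x)^2\le\frac{e^{-2\kappa\eta_x}}d\sum_y(\xi_y-\xi_y')^2 .
\end{equation}

Let $\GG_v(f)=\E_\nu[\sigma_v(f(\sigma)-f(\sigma\setminus\{v\}))^2]$ and $\GG=\sum_v\GG_v$.

\begin{lemma}\label{lem:crude}
Suppose that all slacks are at least $\eta\in(0,1]$.
\begin{enumerate}
\item[(a)] $\II_{\one}(f)\le(C/\eta)\Var_\nu f$.
\item[(b)] If $\rho'$ denotes the marginals after deleting a set $D$, then $\sum_{u\notin D}|\rho'_u-\rho_u|/\lambda_u\le C|D|/\eta$.
\item[(c)] If all fugacities in a set $U$ are at most $\bar\lambda$, then $\II_{\one_U}(f)\le2\sum_{v\in U}\GG_v(f)+(C\bar\lambda/\eta)\Var_\nu f$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from Fact~\ref{fact:schur}, \eqref{eq:saw} and \eqref{eq:slack}.

For (b), delete one vertex $v$ at a time. This changes $\rho_u$ by $\rho_v|\Psi(v,u)|$. In \eqref{eq:saw} the last factor $p_x$ is at most $\lambda_u$, and the remaining products sum to at most $C/\eta$.

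For (c), let $Z_v$ indicate that $N[v]$ is empty. Then
\[
\Cov(f,\sigma_v)=\E\big[\sigma_v(f(\sigma)-f(\sigma\setminus\{v\}))\big]+\lambda_v\Cov(f,Z_v),
\]
and the square of the first term is at most $\rho_v\GG_v(f)$. Since $\E Z_u=\rho_u/\lambda_u$, part (b) with $D=N[v]$ gives $\sum_u|\Cov(Z_v,Z_u)|\le C/\eta$. Thus $\sum_v\Cov(f,Z_v)^2\le(C/\eta)\Var f$, and (c) follows.
\end{proof}

We also use that the infinite tree has a unique Gibbs measure at $\lambda_c(\Delta)$ \cite{Kel85}. By continuity this has the following consequence.

\begin{fact}\label{fact:unique}
Let the slacks in the regions below tend to $0$, and then let $R\to\infty$. If the subtree at $x$ is complete to depth $R$, then $p_x\to1/d$. If the ball $B(v,R)$ is a tree whose vertices have degree $\Delta$, then the marginal of $v$ tends to $1/\Delta$, uniformly over conditions outside $B(v,R-1)$.
\end{fact}

\section{The Sampler}

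Let $\gamma>0$ be a small constant, fixed in \eqref{eq:gamma} below, and put
\[
t=n^{-\gamma},\qquad K=\lceil t^{-3}\rceil,\qquad r=\lceil60\log_d(1/t)\rceil,\qquad g=4r .
\]
Let $L$ be the set of vertices of $G$ that lie on a cycle of length at most $g$.

Consider an instance with uniform slack $\eta>0$ and fugacity $\lambda$. By \eqref{eq:contract}, the belief propagation equations
\[
\frac{p_{u\to v}}{1-p_{u\to v}}=\lambda\prod_{w\in N(u)\setminus\{v\}}(1-p_{w\to u})
\]
have a unique solution. These \emph{messages} describe the unique Gibbs measure $\tilde\nu$ on the universal cover of $H$. We view the cover as the tree of non-backtracking walks from a vertex, each labeled by its endpoint. One can sample from $\tilde\nu$ lazily, starting at the root. A child $u$ of an empty vertex $v$ is occupied with probability $p_{u\to v}$, and a child of an occupied vertex is empty.

\begin{definition}[Cluster flip]\label{def:flip}
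A \emph{flip attempt} at $v$ from the configuration $\sigma$ proceeds as follows. Lift $\sigma$ to the cover rooted at $v$ and lazily sample $\sigma'\sim\tilde\nu$. By breadth-first search, find the component $Q$ of the root in the set where the two configurations disagree. (It is empty if they agree at the root.) \emph{Abort} if $Q$ grows beyond $K$ vertices, or if the next vertex to be examined has the label of one examined earlier. Otherwise, change the spins of $\sigma$ at the labels of $Q$.
\end{definition}

We identify $Q$ with its set of labels. The attempt does not abort exactly when $|Q|\le K$ and the labels on $N[Q]$ are distinct. In that case the result $\sigma\oplus Q$ is an independent set. By the Gibbs property, when $Q\ni v$ can be flipped from $\sigma$, it is flipped with probability
\[
\pi_\sigma(Q)=\lambda^{|Q\setminus\sigma|}\,\tilde\nu(N[Q]\text{ is empty}).
\]
This does not depend on $v\in Q$, and
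\begin{equation}\label{eq:rev}
\nu(\sigma)\pi_\sigma(Q)=\nu(\sigma\oplus Q)\pi_{\sigma\oplus Q}(Q).
\end{equation}
Let $F_\theta$ be the kernel obtained by making attempts at every vertex at rate $1$ for time $\theta$.

\begin{definition}[The chain $\MM_s$]
The continuous-time chain $\MM_s$ on independent sets of $G$ has two kinds of moves.
\begin{enumerate}
\item Each occupied vertex is vacated at rate $1$. Each vertex $v$ with $N[v]$ empty is occupied at rate $e^{-s}\lambda_c(\Delta)$.
\item At rate $\mathrm d\theta/\theta$ for $\theta\in[t,1]$, the following \emph{round} is performed. Let $S$ contain $\sigma\cap L$, and each other occupied vertex independently with probability $1-e^{-\theta}$. Compute the messages of the instance $G-L-N[S]$ with slack $s+\theta$, and apply its kernel $F_\theta$ to $\sigma\setminus S$.
\end{enumerate}
\end{definition}

The instance in a round is the posterior $\nu$ given $S$. So $\MM_s$ is reversible for $\mu_s$, with Dirichlet form
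\[
\DD(f)=\GG(f)+\int_t^1\E\,\langle f,(I-F_\theta)f\rangle_\nu\,\frac{\mathrm d\theta}\theta .
\]

Our two main estimates are proved in Sections~\ref{sec:SI} and~\ref{sec:flip}. It is important that $\beta$ below does not depend on $\eps$.

\begin{theorem}[Random pinnings]\label{thm:SI}
Let $\beta=\kappa/(8\Delta\sqrt d)$ and fix $\eps,\gamma\in(0,1)$. Take any instance, with slacks $\eta_u$, and any scalar $\theta\in[n^{-1},n^{-\gamma}]$. Put $w_u=\theta+\beta\min\{\eta_u,1\}$. With probability $1-n^{-\omega(1)}$, uniformly in the instance and in $\theta$, the posterior $\nu_{\theta\one}$ satisfies
\[
\II_w(f)\le(1+\eps)\Var f\qquad\text{for all }f.
\]
\end{theorem}

\begin{theorem}[Cluster flips]\label{thm:flip}
Take an instance of girth greater than $g$ with uniform slack $\eta$, and let $t\le\theta\le\eta\le2$. Then
\[
\II_{\one}(f)\le\frac C\theta\langle f,(I-F_\theta)f\rangle_\nu+C\Var_\nu f .
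\]
Given the messages, running $F_\theta$ from $\sigma\sim\nu$ takes expected time $O(n)$.
\end{theorem}

Three auxiliary facts are proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:aux}
The following hold.
\begin{enumerate}
\item[(a)] For uniform slack $\eta\in[t,2]$, the messages can be computed in time $n^{1+o(1)}t^{-1/2}$, with any inverse-polynomial error and failure probability.
\item[(b)] $\Var_{\mu_s}|\sigma|\le Cn\log n$ for all $s\ge0$.
\item[(c)] There is $c_0=c_0(\Delta)\in(0,1/4]$ such that, for $s_0=n^{-c_0}$, the Glauber dynamics samples from $\mu_{s_0}$ with any inverse-polynomial error in $O(n^{5/4}\log n)$ steps.
\end{enumerate}
\end{lemma}

We now fix
\begin{equation}\label{eq:gamma}
\gamma=\beta c_0/250,\qquad\eps=\gamma/10 .
\end{equation}

\begin{proposition}\label{prop:poincare}
Let $0\le s\le s_0$ and $\bar s=\max\{s,n^{-1/2}\}$. For every $f$,
\[
\Var_{\mu_s}f\le C(t/\bar s)^{1+\eps}\,\DD(f)+n^{-\omega(1)}\|f\|_\infty^2 .
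\]
\end{proposition}

\begin{proof}
Let $V(\theta,\zeta)$ be the expected posterior variance of $f$ when $\mu_s$ is localized with the vector $\theta\one+\zeta\one_L$. We move from $(0,0)$ to $(\infty,\infty)$ in six stages. Each uses \eqref{eq:loc} and Gr\"onwall's inequality.

\emph{Stage 1.} Lemma~\ref{lem:crude}(a), or Proposition~\ref{prop:JLY} if $s<n^{-1/2}$, gives $V(0,0)\le CV(\bar s,0)$.

\emph{Stage 2.} In any instance, the subtree at a non-root node labeled in $L$ is not complete to depth $g$. Indeed, the branch could otherwise continue around a short cycle. By \eqref{eq:CS}, the influence walk dies within $g$ steps of such a node with probability at least $d^{-g}/2$. Now \eqref{eq:visits}, \eqref{eq:saw} and Fact~\ref{fact:schur} give $\II_{\one_L}(f)\le Cgd^g\Var f$. Thus $V(\bar s,0)\le CV(\bar s,\zeta_0)$, where $\zeta_0=1/(gd^g)\ge t^{241}$.

\emph{Stage 3.} For $\theta\in[\bar s,t]$ let $\zeta(\theta)$ solve $\theta\zeta'=\beta\min\{\zeta,1\}$ with $\zeta(\bar s)=\zeta_0$. The posterior at $(\theta,\zeta)$ can be generated by localizing first with $\zeta\one_L$ and then with $\theta\one$. Theorem~\ref{thm:SI} applies to the second step. When its conclusion fails we use $\II_w(f)\le n\|f\|_\infty^2$. This gives
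\[
-\theta\frac{\mathrm d}{\mathrm d\theta}V(\theta,\zeta(\theta))\le(1+\eps)V(\theta,\zeta(\theta))+n^{-\omega(1)}\|f\|_\infty^2 .
\]
Hence $V(\bar s,\zeta_0)\le(t/\bar s)^{1+\eps}V(t,\zeta(t))+n^{-\omega(1)}\|f\|_\infty^2$. By \eqref{eq:gamma} we have $\beta\log(t/\bar s)\ge242\log(1/t)$, and so $\zeta(t)\ge\log(1/t)$.

\emph{Stage 4.} The expectation of $\GG_v(f)$ in the posterior is its value in $\mu_s$ times the probability that an occupied $v$ is not revealed. So Lemma~\ref{lem:crude}(c) gives
\[
-\partial_\zeta V(t,\zeta)\le2e^{-\zeta}\GG(f)+Ce^{-\zeta}t^{-1}V(t,\zeta).
\]
Since $\zeta(t)\ge\log(1/t)$, we get $V(t,\zeta(t))\le C(V(t,\infty)+\GG(f))$.

\emph{Stage 5.} The posteriors now have girth greater than $g$. Theorem~\ref{thm:flip} gives $V(t,\infty)\le C(V(1,\infty)+\DD(f))$.

\emph{Stage 6.} For $\theta\ge1$, Lemma~\ref{lem:crude}(c) gives $-\partial_\theta V\le Ce^{-\theta}(\GG(f)+V)$. Since $V(\infty,\infty)=0$, we get $V(1,\infty)\le C\GG(f)$.
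\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $A\ge10$. Find $L$ by local search, in time $O(nd^g)=O(n^{5/4})$, and sample from $\mu_{s_0}$ by Lemma~\ref{lem:aux}(c). Let $\delta=(n\log n)^{-1/2}$ and $s_i=\max\{s_0-i\delta,0\}$. For $i=1,2,\dots$, up to the first $i$ with $s_i=0$, run $\MM_{s_i}$ for time $T_i=n^\eps t/\bar s_i$. Output the final state. We analyze the chain with exact messages. Taking the errors in Lemma~\ref{lem:aux}(a) small enough changes the law of the run by less than $n^{-A-1}$.

Let $f=\mathrm d\mu_{s_{i-1}}/\mathrm d\mu_{s_i}$. The second derivative of the log-partition function in $s$ is $\Var|\sigma|$. So Lemma~\ref{lem:aux}(b) gives $\E_{\mu_{s_i}}f^j\le e^{Cj^2}$ for all $j\ge1$. Therefore $\bar f=\min\{f,n^\eps\}$ differs from $f$ by $n^{-\omega(1)}$ in $L^1(\mu_{s_i})$.

Let $P_T$ be the semigroup of $\MM_{s_i}$. Since $\frac{\mathrm d}{\mathrm dT}\Var P_T\bar f=-2\DD(P_T\bar f)$, Proposition~\ref{prop:poincare} gives
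\[
\Var P_{T_i}\bar f\le\big(e^{-n^{\eps/2}/C}+n^{-\omega(1)}\big)n^{2\eps}=n^{-\omega(1)} .
\]
Each of the fewer than $n$ stages thus adds $n^{-\omega(1)}$ to the total variation error.

From stationarity, one unit of time costs $n^{1+o(1)}t^{-1/2}$ in expectation, by Lemma~\ref{lem:aux}(a) and Theorem~\ref{thm:flip}. Apart from mass at most $n^{-A}$, whose contribution to the cost is negligible, each stage starts from density at most $n^\eps$. Since $\sum_i1/\bar s_i\le n^{1/2+o(1)}$, the expected cost of all stages is at most
\[
n^{1+\eps+o(1)}\,t^{-1/2}\sum_iT_i\le n^{3/2-\gamma/2+2\eps+o(1)} .
\]
The theorem follows with $c=\gamma/4$.
\end{proof}

\section{Spectral Independence under Random Pinnings}\label{sec:SI}

In this section we prove Theorem~\ref{thm:SI}. The added slack kills the influence walk at rate $\kappa\theta$, and we show that the pinned vertices supply the missing rate $(1-\kappa)\theta$.

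\subsection{The effect of one pinned vertex}

\begin{lemma}\label{lem:pin}
In the infinite $d$-ary tree at fugacity $\lambda_c(\Delta)$, delete the subtree at one node $j\ge1$ generations below $x$. For $N\ge j$, the influence walk from $x$ survives $N$ steps with probability
\[
1-c_*d^{-j}+O(d^{-2j}),\qquad\text{where }c_*=\tfrac12(1+1/d)^2 .
\]
\end{lemma}

\begin{proof}
Let $\hat x=1/d$ and $z=-\hat x$. Nodes off the path to the deleted node have marginal $\hat x$. Let $q_i$ be the marginal $i$ generations above the deleted node. Then $q_0=0$ and $q_i/(1-q_i)=\hat x(1-\hat x)^{-2}(1-q_{i-1})$, so
\[
q_i=\hat x\,\frac{1-z^i}{1-z^{i+2}} .
\]
The survival probability is $\sqrt{q_j/\hat x}\,\Phi_j$, where $\Phi_i=1-\hat x+q_{i-1}\Phi_{i-1}$. Put $D_i=(1-z^i)(1-z^{i+1})$. The recursion becomes $D_i\Phi_i=(1-\hat x)D_i+\hat xD_{i-1}\Phi_{i-1}$ with $D_0=0$. Its solution is
\[
D_j\Phi_j=1-\tfrac12(1-\hat x)^2z^j-\tfrac12(1+\hat x)^2\hat x^j+\hat x^{2j+2}.
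\]
Up to errors $O(\hat x^{2j})$, we have $1/D_j=1+(1-\hat x)z^j$ and $\sqrt{q_j/\hat x}=1-\frac12(1-\hat x^2)z^j$. The terms in $z^j$ cancel in the product.
\end{proof}

There are $d^{j+1}$ positions where a pinned vertex deletes a node of generation $j$, and each is pinned with probability about $\theta/\Delta$. The resulting rate per generation is $\theta c_*d/\Delta$, and indeed
\begin{equation}\label{eq:magic}
c_*d/\Delta=1-\kappa .
\end{equation}

\subsection{Self-avoiding walks are spread out}

To show that this rate is concentrated, we need the walk to have many different routes. Attach infinite trees to $H$ to make it $\Delta$-regular. \emph{Random walk} will mean non-backtracking random walk on this graph.

\begin{lemma}\label{lem:spread}
Let $1\le m\le k$. There is a set of \emph{exceptional} self-avoiding walks $\omega$ in $H$, with $\sum d^{-|\omega|}\le1/n$, such that the following holds. Let $h(u)$ be the expected number of visits to $u$ by a $k$-step random walk started from any directed edge, and let $\alpha>0$. Every non-exceptional self-avoiding walk has at most $C(m\log n+k/(m\alpha))$ vertices with $h(u)>\alpha$.
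\end{lemma}

\begin{proof}
Call position $j$ of $\omega$ \emph{back-blocked} if a random walk continuing $(\omega_{j-1},\omega_j)$ hits $\{\omega_0,\dots,\omega_j\}$ within $m$ steps with probability at least $1/(4d)$. This property depends only on the past. So a random walk of a given length is self-avoiding and has more than $m(i+1)$ back-blocked positions with probability at most $(1-1/(4d))^i$.

Call a position \emph{blocked} if it is back-blocked for $\omega$ or for its reversal. Call $\omega$ exceptional if it has more than $Cm\log n$ blocked positions. Reversal preserves $d^{-|\omega|}$, so summing over all starting points and lengths gives $\sum d^{-|\omega|}\le1/n$ for large $C$.

If $j$ is an unblocked interior position, a random walk leaving $\omega_j$ by any edge off $\omega$ avoids $\omega$ for $m$ steps with probability at least $1/2$. Call $j$ \emph{free} if $j-1,j,j+1$ are unblocked interior positions. From a free position, a random walk leaves $\omega$ within two steps and then avoids it for $m$ steps with probability at least $1/(2d^2)$. It therefore visits free positions at most $C$ times in expectation during any $m$ steps. Thus $\sum_{j\text{ free}}h(\omega_j)\le Ck/m$, which proves the lemma.
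\end{proof}

\subsection{Proof of Theorem~\ref{thm:SI}}

We call the given instance the \emph{base}, and the posterior the \emph{pinned} instance. Throughout, $\eta$ denotes base slacks and $b=\min\{\eta,1\}$, while $p$ and $a$ refer to the pinned tree. That tree is a subtree of the base tree, and we set $a=0$ off it.

Choose constants in the following order: $M$ large, $\iota$ small, and then $J$, $N$ and $R$ large. The notation $O_*(\cdot)$ and $o(1)$ may depend on them, but $C$ does not. Let $k=\lfloor M/\theta\rfloor$, and fix a root and a child $x_1$ of it. In Steps 1--4 we show that, with probability $1-n^{-\omega(1)}$,
\begin{equation}\label{eq:goal}
\sum_{x\succeq x_1}a(x_1,x)\,(\theta+\kappa b_x/2)\le1+\eps/2 .
\end{equation}

\paragraph{Step 1: perfect nodes.}
In either instance, call a vertex $u$ \emph{regular} if $B(u,R)$ is a tree whose vertices have degree $\Delta$ and base slack at most $\theta^{1/4}$. In either tree, call a node $x$ \emph{perfect} if it has a non-root ancestor $y$ exactly $2R+1$ generations above it whose subtree is complete to depth $8R+4$, with base slacks at most $\theta^{1/4}$ to that depth.

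In that case the first $4R+2$ generations below $y$ have distinct labels. Otherwise, take a pair of equally labeled nodes of least total depth. Descending to one and returning along the branch of the other gives a non-backtracking walk of length at most $8R+4$ that intersects itself, contradicting completeness. Consequently, if $u$ is the label of $x$, then $B(u,2R)$ is a tree, all vertices of $B(u,R)$ are regular, and the branch leading to $x$ meets $B(u,2R)$ only in its last $2R+1$ nodes.

If $y$ violates the above condition in the pinned tree, then by \eqref{eq:CS} the influence walk from $y$ dies within $8R+5$ steps with probability at least $\theta^{1/4}/O_*(1)$. So \eqref{eq:visits} gives
\begin{equation}\label{eq:imperfect}
\sum_{x\text{ imperfect in the pinned tree}}a(x_1,x)=O_*(\theta^{-1/4}).
\end{equation}
A node that is imperfect in the base tree is also imperfect in the pinned tree.

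Let $h$ be as in Lemma~\ref{lem:spread}, for the walk started along the edge from the root to $x_1$. Call a node \emph{eligible} if it is perfect in the base tree and its label has $h\le\theta^{1/4}$. Call $x\succeq x_1$ \emph{good} if its distance $j_x$ from $x_1$ is at most $k$, and the path from $x_1$ to $x$ has at most $\theta^{-0.9}$ ineligible nodes. Neither notion depends on $S$.

The influence walk survives $k$ steps with probability at most $e^{-\kappa\theta k}$. Apply Lemma~\ref{lem:spread} with $m=\lceil\theta^{-1/2}\rceil$ and $\alpha=\theta^{1/4}$. A path with too many ineligible nodes is then either exceptional or has at least $\theta^{-0.9}/2$ imperfect nodes. The walk follows such a path with probability $o(1)$, by \eqref{eq:CS} in the first case, and by \eqref{eq:imperfect} and Markov's inequality in the second. Applying \eqref{eq:slack} from the first node that is not good, we obtain
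\begin{equation}\label{eq:bad}
\sum_{x\text{ not good}}a(x_1,x)(\theta+b_x)\le Ce^{-\kappa M}+o(1).
\end{equation}

\paragraph{Step 2: credits.}
Declare each vertex a \emph{candidate} independently with probability $1-e^{-\theta}$, so that $S$ is the set of occupied candidates. A candidate is \emph{isolated} if it is regular in the base and no other candidate is within distance $4R$.

Condition on the candidates and on $\sigma$ outside the balls of radius $R-1$ around the isolated ones. The isolated candidates are then occupied independently, each with probability at least $(1-\iota)/\Delta$ by Fact~\ref{fact:unique}. We can therefore \emph{mark} the candidates independently with probability $(1-\iota)/\Delta$, coupled with $\sigma$ so that the set $S^\circ$ of marked isolated candidates lies in $S$. The set $S^\circ$ is a local function of independent vertex states.

A \emph{block} is a stretch of $N$ steps starting at a node $y$ with $N\mid j_y$. Suppose that $y$ is eligible and that a vertex of $S^\circ$ labels a node $j+1$ generations below $y$ in the base tree, where $J\le j\le N$. We then give $y$ the \emph{credit} $\cred(y)=(1-\iota)c_*d^{-j}$. Otherwise $\cred(y)=0$.

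If $\cred(y)>0$ and $y$ is in the pinned tree, then to depth $2R$ its pinned subtree is the tree of Lemma~\ref{lem:pin}. By that lemma and Fact~\ref{fact:unique}, the influence walk survives the block with probability at most $1-\cred(y)$.

In particular, the walk spends $O_*(1)$ steps in expectation in credited blocks. There $b\le\theta^{1/4}$, so these steps contribute $o(1)$ to \eqref{eq:goal}. Let $\mathcal X$ be the set of good nodes that are not strictly inside a credited block. Let $\Gamma(x)$ be the total credit of the blocks completed on the way to $x$.

\paragraph{Step 3: change of measure.}
Consider the reference walk on the base tree that moves to each child with probability $1/d$. Let $q_x=1-e^{-\theta-\kappa b_x}$, and stop this walk at each node $x$ with probability $q_x$. It stops at $x$ with probability
\[
P(x)=q_x\prod_{y\in[x_1,x)}\frac{e^{-\theta-\kappa b_y}}d .
\]
Put $\ell(x)=a(x_1,x)\prod_{y\in[x_1,x)}d\,e^{\kappa(\theta+\eta_y)}$. Then
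\[
a(x_1,x)q_x\le P(x)\,\ell(x)\,e^{(1-\kappa)\theta j_x}.
\]

Let $Z$ be the factor by which $\ell$ changes over one step or one block of the unstopped reference walk. Lemma~\ref{lem:step} gives $\E Z^2\le1$. Over a credited block the slack factors in $\ell$ are $1+o(1)$, so Lemma~\ref{lem:pin} and Fact~\ref{fact:unique} also give $\E Z\le1-\cred(y)$. Since $Z^{1+\iota}\le(1-\iota)Z+\iota Z^2$, we get $\E Z^{1+\iota}\le e^{-(1-\iota)\cred(y)}$ over such a block.

Hence $\ell^{1+\iota}e^{(1-\iota)\Gamma}$ is a supermartingale when each credited block is treated as one step. Postpone any stop inside such a block to its end. Optional stopping then gives
\[
\sum_{x\in\mathcal X}P(x)\ell(x)^{1+\iota}e^{(1-\iota)\Gamma(x)}\le1 .
\]
By H\"older's inequality,
\begin{equation}\label{eq:holder}
\sum_{x\in\mathcal X}a(x_1,x)q_x\le\Xi^{\iota/(1+\iota)},\qquad
\Xi=\sum_{x\text{ good}}P(x)\exp\Big(\frac{(1+\iota)(1-\kappa)\theta j_x-(1-\iota)\Gamma(x)}{\iota}\Big).
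\end{equation}
The quantity $\Xi$ involves no marginals. It is random only through $S^\circ$, and each exponential in it is $O_*(1)$.

\paragraph{Step 4: concentration.}
For a fixed good $x$, write $\Gamma(x)=\sum_{z\in S^\circ}c_x(z)$ with deterministic coefficients. A vertex $z$ can serve at most one block on the path to $x$. Indeed, suppose it served two. By Step 1, the earlier start, the later start and $z$ would lie in this order on a geodesic, putting $z$ at distance more than $N+1$ from the earlier start. Hence $c_x(z)\le c_*d^{-J}\le\iota^2$.

At least $j_x/N-1-\theta^{-0.9}$ completed blocks have an eligible start. Let $q=(1-e^{-\theta})(1-\iota)/\Delta$ and take $N\ge J/\iota$. By \eqref{eq:magic},
\[
q\sum_zc_x(z)\ge(1-C\iota)(1-\kappa)\theta j_x-o(1).
\]
There are $O_*(1/\theta)$ vertices with $c_x(z)>0$, and all are regular. With probability $1-O_*(\theta)$, every candidate among them is isolated. Therefore
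\[
\E e^{-(1-\iota)\Gamma(x)/\iota}\le\prod_z\Big(1-q\big(1-e^{-(1-\iota)c_x(z)/\iota}\big)\Big)+o(1)
\le e^{-(1-C\iota)(1-\kappa)\theta j_x/\iota}+o(1).
\]
Since $\theta j_x\le M$, it follows that $\E\,\Xi\le e^{CM}+o(1)$.

Changing the state of a vertex $z$ affects only credits of eligible nodes labeled within distance $5R$ of $z$. So it changes $\Xi$ by at most
\[
\Lambda_z=O_*(1)\sum_{u\in B(z,5R),\ h(u)\le\theta^{1/4}}h(u).
\]
We have $\Lambda_z=O_*(\theta^{1/4})$ and $\sum_z\Lambda_z=O_*(1/\theta)$. Each vertex is a candidate with probability at most $\theta$. So the Doob martingale of $\Xi$ has increments $O_*(\theta^{1/4})$ and total conditional variance at most $\theta\sum_z\Lambda_z^2=O_*(\theta^{1/4})$. Freedman's inequality \cite{Fre75} gives $\Xi\le e^{CM}+2$ with probability $1-n^{-\omega(1)}$.

Finally, $q_x\ge e^{-\theta}(\theta+\kappa b_x/2)$. By \eqref{eq:bad}, Step 2 and \eqref{eq:holder}, the left side of \eqref{eq:goal} is at most $(e^{CM}+2)^\iota+Ce^{-\kappa M}+o(1)$. This proves \eqref{eq:goal}, by the choice of $M$ and $\iota$.

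\paragraph{Step 5: from walks to influences.}
By a union bound, \eqref{eq:goal} holds for all roots and all $x_1$ at once. We apply Fact~\ref{fact:schur} with $\phi_u=1$ if $u$ is regular in the pinned instance, and $\phi_u=4\Delta$ otherwise. By Fact~\ref{fact:unique} and the choice of $\beta$,
\[
\sqrt{p_x}\,w_x\phi_x\le\frac{1+\iota}{\sqrt d}\,(\theta+\kappa b_x/2)+4\Delta\theta\cdot\one[x\text{ is imperfect in the pinned tree}].
\]
Thus \eqref{eq:saw}, \eqref{eq:goal} and \eqref{eq:imperfect} give
\[
\sum_u(1-\rho_v)|\Psi(v,u)|w_u\phi_u\le w_v\phi_v+\Big(1+\frac{3\eps}4\Big)(1-\rho_v)\sum_{x_1}\sqrt{p_{x_1}/d}\,.
\]
If $v$ is regular, then $w_v=o(1)$. Moreover, by Fact~\ref{fact:unique}, the factor $(1-\rho_v)\sum_{x_1}\sqrt{p_{x_1}/d}$ is arbitrarily close to $\frac d\Delta\cdot\frac\Delta d=1$. So the right side is at most $1+\eps$. If $v$ is not regular, it is at most $2\Delta+2\Delta=\phi_v$. \qed

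\section{Cluster Flips on Graphs without Short Cycles}\label{sec:flip}

In this section we work under the hypotheses of Theorem~\ref{thm:flip}. All marginals and messages are then at least $1/C$. Any two vertices are joined by at most one non-backtracking walk of length at most $2r$.

\begin{lemma}\label{lem:abort}
If $\sigma\sim\nu$, a flip attempt aborts with probability $O(t^{21})$ and examines $O(1/\eta)$ vertices in expectation.
\end{lemma}

\begin{proof}
We compare with the \emph{ideal} search, in which the lift of $\sigma$ is replaced by an independent sample of $\tilde\nu$ and no abort occurs. There, each child of a vertex of $Q$ joins $Q$ independently, with probability equal to its message.

By Lemma~\ref{lem:step}, each vertex of $Q$ has expected progeny at most $C/\eta$, and a given path of length $j$ below it lies in $Q$ with probability at most $Cd^{-j/2}$. The tree-graph inequality \cite{AN84} gives $\E|Q|^j=O_j(\eta^{-(2j-1)})$. With $j=20$ we get $\Pr[|Q|>K]=O(t^{21})$.

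Call the next vertex $y$ to be examined \emph{unsafe} if $y$, or a descendant of $y$ within $r$ generations, has the label of a vertex $z$ examined earlier. Distinct vertices of the cover with equal labels are more than $4r$ apart, and $z$ is no deeper than $y$. So $y$ has an ancestor $y'$ exactly $r$ generations above it, and $z$ is not below $y'$. The pair $(y',z)$ determines $y$, by the uniqueness of short non-backtracking walks. Given that $y'$ and $z$ are examined, $y$ is examined with probability at most $Cd^{-r/2}$. Hence the ideal search meets an unsafe vertex with probability at most $Cd^{-r/2}\,\E|Q|^2=O(t^{27})$.

Now suppose that the two searches have agreed so far, that they have examined a set $U$ of $O(K)$ distinct labels, and that $y$ is safe. If the parent of $y$ is occupied in $\sigma$, then $\sigma_y=0$ in both searches. Otherwise, the true conditional marginal of $\sigma_y$ is computed by a Weitz tree, obtained from the subtree of the cover at $y$ by deleting subtrees. The top node of each deleted subtree, or one of its children, has a label that lies in $U$ or occurs earlier on its own branch.

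Consider the walk from $y$ that moves to each child with probability $1/d$. It meets no such label in its first $r$ steps, by safety and the girth. At any later step it has a prescribed label with probability at most $d^{-r}$, conditionally on its history up to $r$ steps before. So it enters a deleted subtree within $k=\lceil t^{-2}\rceil$ steps with probability at most $Ck(K+k)d^{-r}=O(t^{55})$.

Iterating \eqref{eq:contract} for $k$ generations, the true and ideal conditional probabilities differ by at most
\[
C\big(t^{55}+e^{-2\kappa tk}\big)^{1/2}=O(t^{27}).
\]
The same argument, applied to its children, covers the root. Coupling the searches for $O(K)$ steps, they agree and end without abort except with probability $O(t^{21})$. The expected number of examined vertices is $O(\E|Q|+1+Kt^{21})=O(1/\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flip}]
The kernel $F_\theta$ makes at most $\theta n$ attempts in expectation, each from stationarity. So the running time follows from Lemma~\ref{lem:abort} and $\theta\le\eta$.

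For an attempt at $v$, define
\[
X_v(\sigma)=\E_{\sigma'}\big[(\sigma_v-\sigma'_v)\one_{\text{no abort}}\big]=(2\sigma_v-1)\sum_{Q\ni v}\pi_\sigma(Q),\qquad
Y_v(\sigma)=\E_{\sigma'}\big[(\sigma_v-\sigma'_v)\one_{\text{abort}}\big].
\]
Then $\sigma_v-X_v-Y_v$ is a constant. By \eqref{eq:rev},
\[
\E_\nu[fX_v]=\tfrac12\,\E_\nu\sum_{Q\ni v}\pi_\sigma(Q)(2\sigma_v-1)\big(f(\sigma)-f(\sigma\oplus Q)\big).
\]
In particular $\E X_v=0$. Let $\mathcal E$ be the Dirichlet form of the rate-one flip process. Since $\sum_{Q\ni v}\pi_\sigma(Q)\le1$, Cauchy--Schwarz gives
\begin{equation}\label{eq:X}
\sum_v\Cov(f,X_v)^2\le\tfrac12\,\mathcal E(f).
\end{equation}

Next, sum over the transcripts $\tau$ of aborted attempts to write $Y_v=\sum_\tau c_\tau\one_\tau$. Here $\one_\tau$ indicates a pinning of $\sigma$ on a set $U_\tau$ of size $O(K)$. By Lemma~\ref{lem:abort}, $\sum_\tau|c_\tau|\nu(\tau)=O(t^{21})$. Lemma~\ref{lem:crude}(b) gives
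\[
\sum_u|\Cov(\one_\tau,\sigma_u)|\le C\nu(\tau)K/t .
\]
In $\E[\one_\tau X_u]$, the flips disjoint from $U_\tau$ cancel in pairs by \eqref{eq:rev}. Therefore
\[
\sum_u|\Cov(\one_\tau,X_u)|\le\E\Big[\one_\tau\sum_{Q:\,Q\cap U_\tau\ne\emptyset}|Q|\,\pi_\sigma(Q)\Big]\le\nu(\tau)K|U_\tau| .
\]
Adding these bounds, $\sum_u|\Cov(Y_v,Y_u)|=O(t^{21}K^2)\le1$. Together with \eqref{eq:X}, this shows that
\begin{equation}\label{eq:key}
\sum_v\Cov(f,\sigma_v)^2\le\mathcal E(f)+2\Var f .
\end{equation}

Finally, let $D=\langle f,(I-F_\theta)f\rangle_\nu$. The spectral theorem gives $\mathcal E(F_\theta f)\le D/\theta$ and $\Var(f-F_\theta f)\le D$. Apply \eqref{eq:key} to $F_\theta f$ and Lemma~\ref{lem:crude}(a) to $f-F_\theta f$. Since $\rho_v\ge1/C$, we get $\II_{\one}(f)\le CD/\theta+C\Var f$.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:aux}}\label{app}

Parts (a) and (b) rest on a cancellation: a uniform change of fugacity moves the marginals much less than the total influence suggests. Consider a Weitz tree, or the messages, with uniform slack $\eta>0$. Let a dot denote differentiation in $\log\lambda$. We claim that
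\begin{equation}\label{eq:response}
|\dot\xi_x|\le C\min\{\eta,1\}^{-1/2}
\end{equation}
at every non-root node or directed edge.

The recursion gives $\dot\xi_x=\frac12\sqrt{p_x}-\sum_ya(x,y)\dot\xi_y$. So $u_x=\dot\xi_x-\frac14\sqrt{p_x}$ satisfies
\[
u_x=\tfrac14\sqrt{p_x}\,(1-\Sigma_x)-\sum_ya(x,y)u_y .
\]
Let $k_x=1-\sum_ya(x,y)$. The function of $\Sigma_x\in[0,d]$ in Lemma~\ref{lem:step} has a unique maximum, at $1$, and it is nondegenerate. Hence $(1-\Sigma_x)^2\le Ck_x$ and $\min\{\eta,1\}\le Ck_x$. Where $|u_x|$ is largest we have $k_x|u_x|\le C\sqrt{k_x}$. This proves \eqref{eq:response}.

\begin{proof}[Proof of (a)]
Write the equations as $\xi=\mathsf F(\xi)$. The second derivatives of $\mathsf F$ are bounded, and its Jacobian has $\ell_\infty$ norm at most $e^{-\kappa\eta}$. So Newton's method converges geometrically from any point within $\ell_\infty$ distance $\eta/C$ of the solution.

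Solve the equations at slack $2$ by plain iteration. Then lower the slack in steps of $\eta^{3/2}/C'$, for a large constant $C'$, with $O(\log n)$ Newton iterations after each step. By \eqref{eq:response}, each solution lies in the region of convergence of the next. There are $O(t^{-1/2})$ steps.

Each iteration solves a system $(I+B)x=y$, where $B\ge0$ has $O(n)$ nonzero entries and row sums at most $e^{-\kappa t}$. Equivalently,
\[
\begin{pmatrix}I&-B\\-B&I\end{pmatrix}\begin{pmatrix}x\\-x\end{pmatrix}=\begin{pmatrix}y\\-y\end{pmatrix}.
\]
This is a sparse, strictly row diagonally dominant M-matrix with polynomially bounded condition number. Such systems can be solved in time $n^{1+o(1)}$, with any inverse-polynomial error and failure probability \cite{CKK18,AJSS19}.
\end{proof}

\begin{proof}[Proof of (b)]
In an instance with uniform slack $\eta$, \eqref{eq:response} gives
\[
\big|\Cov(|\sigma|,\sigma_v)\big|=|\dot\rho_v|=\rho_v(1-\rho_v)\Big|1-2\sum_{x_1}\sqrt{p_{x_1}}\,\dot\xi_{x_1}\Big|\le\frac{C\rho_v}{\sqrt{\min\{\eta,1\}}} .
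\]
Integrating \eqref{eq:loc}, we obtain for $s\ge1/n$
\[
\Var_{\mu_s}|\sigma|\le Cn\int_0^\infty\frac{e^{-\theta}\,\mathrm d\theta}{\min\{s+\theta,1\}}\le Cn\log n .
\]
For $s<1/n$, use $\mu_s\le e\,\mu_{1/n}$.
\end{proof}

\begin{proof}[Proof of (c)]
We use two known results about spin systems with marginals bounded below that are $\Lambda$-spectrally independent under all pinnings. First, $\sum_v\mathrm{KL}(\nu'_v\|\nu_v)\le C(1+\Lambda)\,\mathrm{KL}(\nu'\|\nu)$ for every distribution $\nu'$ \cite{CLV21,BCC22}. Second, if $\Lambda$ and the degree are bounded, then entropy approximately tensorizes with a bounded constant \cite{CLV21}.

Let $s\le1$ and $f\ge0$. Let $\rho'$ be the marginals of the distribution proportional to $f\nu_{\theta\one}$. For $\theta\le1$, the entropy analogue of \eqref{eq:loc} gives
\[
-\frac{\mathrm d}{\mathrm d\theta}\E\Ent_{\nu_{\theta\one}}f
=\E\Big[\nu_{\theta\one}(f)\sum_v\Big(\rho'_v\log\frac{\rho'_v}{\rho_v}-\rho'_v+\rho_v\Big)\Big]
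\le\frac C{s+\theta}\,\E\Ent_{\nu_{\theta\one}}f .
\]
Here each summand is at most the corresponding Bernoulli divergence, and we used the first result with Lemma~\ref{lem:crude}(a). Hence $\Ent_{\mu_s}f\le(2/s)^C\,\E\Ent_{\nu_{\one}}f$.

Apply the second result to $\nu_{\one}$. Conditioning on $S$ does not increase the expected single-site entropies, so $\mu_s$ satisfies approximate tensorization with constant $C(2/s)^C$. The Glauber dynamics therefore reaches any inverse-polynomial error in $O((2/s)^Cn\log n)$ steps. It remains to take $c_0=1/(4C)$, with $C\ge1$.
\end{proof}

\begin{thebibliography}{HMRW25}\small

\bibitem[AJSS19]{AJSS19} A.~Ahmadinejad, A.~Jambulapati, A.~Saberi, and A.~Sidford. Perron--Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. \emph{SODA}, 2019.

\bibitem[ALO20]{ALO20} N.~Anari, K.~Liu, and S.~Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. \emph{FOCS}, 2020.

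\bibitem[AN84]{AN84} M.~Aizenman and C.~M. Newman. Tree graph inequalities and critical behavior in percolation models. \emph{J. Stat. Phys.}, 36, 1984.

\bibitem[BCC+22]{BCC22} A.~Blanca, P.~Caputo, Z.~Chen, D.~Parisi, D.~\v{S}tefankovi\v{c}, and E.~Vigoda. On mixing of Markov chains: coupling, spectral independence, and entropy factorization. \emph{SODA}, 2022.

\bibitem[BCF+26]{BCF26} M.~Boban, X.~Chen, W.~Feng, H.~Guo, J.~Liu, K.~Liu, X.~Yang, and X.~Zhang. Optimal mixing of Glauber dynamics for multi-spin systems near the tree uniqueness threshold. arXiv:2612.26738.

\bibitem[BGJ+26]{BGJ26} Bencs, Goldberg, Jenssen, Jerrum, Pete, Regts, and Yin. Preprint, 2026, as described in \cite[Section 1.2]{JLY26}.

\bibitem[CCYZ25]{CCYZ25} X.~Chen, Z.~Chen, Y.~Yin, and X.~Zhang. Rapid mixing at the uniqueness threshold. \emph{STOC}, 2025. arXiv:2411.03413.

\bibitem[CE22]{CE22} Y.~Chen and R.~Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{FOCS}, 2022.

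\bibitem[CFYZ21]{CFYZ21} X.~Chen, W.~Feng, Y.~Yin, and X.~Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. \emph{FOCS}, 2021.

\bibitem[CJ26]{CJ26} Z.~Chen and T.~Jiang. Improved mixing of critical hardcore model. arXiv:2505.07515, version of January 2026.

\bibitem[CKK+18]{CKK18} M.~B. Cohen, J.~Kelner, R.~Kyng, J.~Peebles, R.~Peng, A.~B. Rao, and A.~Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. \emph{FOCS}, 2018.

\bibitem[CLV20]{CLV20} Z.~Chen, K.~Liu, and E.~Vigoda. Rapid mixing of Glauber dynamics up to uniqueness via contraction. \emph{FOCS}, 2020.

\bibitem[CLV21]{CLV21} Z.~Chen, K.~Liu, and E.~Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. \emph{STOC}, 2021.

\bibitem[Eft22]{Eft22} C.~Efthymiou. On sampling symmetric Gibbs distributions on sparse random graphs and hypergraphs. \emph{ICALP}, 2022.

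\bibitem[Fre75]{Fre75} D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3, 1975.

\bibitem[HMRW25]{HMRW25} B.~Huang, S.~Mohanty, A.~Rajaraman, and D.~X. Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. \emph{STOC}, 2025.

\bibitem[JLY26]{JLY26} Z.~Ju, J.~Liu, and Y.~Yin. Fine-grained complexity across the computational phase transition. arXiv:2611.02702.

\bibitem[Kel85]{Kel85} F.~P. Kelly. Stochastic models of computer communication systems. \emph{J. Roy. Statist. Soc. B}, 47, 1985.

\bibitem[Mia26]{Mia26} T.~Miao. Near-linear-time sampling of the ferromagnetic Ising model at the tree uniqueness threshold. arXiv:2611.04786.

\bibitem[Sly10]{Sly10} A.~Sly. Computational transition at the uniqueness threshold. \emph{FOCS}, 2010.

\bibitem[SS14]{SS14} A.~Sly and N.~Sun. Counting in two-spin models on $d$-regular graphs. \emph{Ann. Probab.}, 42, 2014.

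\bibitem[SS\v{S}Y17]{SSSY17} A.~Sinclair, P.~Srivastava, D.~\v{S}tefankovi\v{c}, and Y.~Yin. Spatial mixing and the connective constant: optimal bounds. \emph{Probab. Theory Related Fields}, 168, 2017.

\bibitem[vdB93]{vdB93} J.~van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. \emph{Comm. Math. Phys.}, 152, 1993.

\bibitem[Wei06]{Wei06} D.~Weitz. Counting independent sets up to the tree threshold. \emph{STOC}, 2006.

\bibitem[Wol89]{Wol89} U.~Wolff. Collective Monte Carlo updating for spin systems. \emph{Phys. Rev. Lett.}, 62, 1989.

\end{thebibliography}

\end{document}
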